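# Impact Of Dimension On The Approximability Of Multi-hop Wireless Throughput

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well can the optimal throughput of a wireless network be approximated when interference is determined by the positions of the nodes? Jain, Padhye, Padmanabhan and Qiu proved that approximation is NP-hard under the protocol model, but their proof prescribes the conflicts between links without regard to geometry.

We prove hardness for networks in three-dimensional space with one channel, identical omnidirectional radios, equal communication and interference ranges, and unit link capacities. For such networks, every constant approximation factor is NP-hard. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves the factor $N^{c/\log\log N}$, where $N$ is the number of nodes and $c>0$ is a constant. In contrast, multipath throughput in the plane, with one channel and arbitrary ranges, has a quasi-polynomial time approximation scheme. Thus three is the smallest dimension in which such hardness holds, unless NP has quasi-polynomial time algorithms.

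**Keywords:** Wireless, Multi-hop, Interference, Hardness of Approximation

## 1. INTRODUCTION

The throughput of a multi-hop wireless network is limited by interference between its links. Jain et al. [10] expressed this limit through a *conflict graph*, whose independent sets are the sets of links that can be active together. Their Theorem 1 states that the optimal throughput under the protocol interference model is NP-hard to compute and to approximate.

Their reduction joins two nodes by many parallel links and copies the conflicts among these links from an arbitrary graph. They acknowledge that such a network is artificial, and they ask whether the conflict graphs of actual networks have some structure that makes the problem easier. Later work showed that exact optimization remains hard for geometric networks [17]. It also gave good approximation algorithms for several geometric classes [12, 16, 17], which might suggest that hardness of approximation comes only from abstract conflict graphs.

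We show that distances alone can make approximation hard. We apply the interference rule of [10] to identical nodes in $\mathbb{R}^3$ whose communication and interference ranges are equal. Approximation within any constant is then NP-hard, and stronger standard assumptions rule out almost polynomial factors. This holds even when all $N$ nodes lie within distance $1/N$ of a plane.

We also show why the nodes must leave the plane. For planar single-channel networks with multipath routing, we compute a $(1-\varepsilon)$-approximation in quasi-polynomial time. The algorithm needs no *guard zone*, that is, no gap between the communication and interference ranges. However, if the reach of a transmission also depends slightly on the antenna gain of the receiver, our hardness results hold in the plane too.

Section 2 reviews earlier work. Section 3 gives the model, the results and their limitations, and Section 4 concludes. The proofs are in the appendices.

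## 2. RELATED WORK

The reduction in [10] preserves the independence number. For arbitrary conflict graphs on $n$ links it therefore inherits the $n^{1-\varepsilon}$ inapproximability of independent set [18]. Our factors are smaller, but they apply to conflict graphs generated by the distance rule of the protocol model.

In [17], Wan proves NP-hardness of the exact problem in simple geometric settings. He also gives polynomial-time approximation schemes for a broad family of networks, including networks in the plane whose interference ranges exceed their communication ranges by a fixed factor. Kumar et al. [12] give constant-factor approximations under several geometric interference models.

In [16], Sharma et al. study scheduling under $K$-hop interference. For $K>1$ they prove polynomial-factor hardness on general graphs, and they give approximation schemes on geometric graphs.

In [3], Brönnimann and Devillers show that nearly coincident unit balls in $\mathbb{R}^3$ can have a union of quadratic complexity. Chan and Grant [5] prove APX-hardness for covering with unit balls that share a point. Our basic construction exploits the same lack of planarity, together with Poljak's double subdivision of edges [15].

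Amplifying a gap by lexicographic graph products is classical [6]. Chalermsook et al. [4] use products to relate bipartite induced matchings to independent sets, and our Lemma 4 uses a simple form of that idea. Our main new step is to carry out repeated products geometrically, while keeping the dimension three, the radii equal and the precision polynomial.

Our planar algorithm follows the separator recursion of Adamaszek, Har-Peled and Wiese [1] and its Voronoi version by Pilipczuk et al. [14]. Those papers pack disjoint objects. The interference disks of compatible links can overlap heavily, so we need a different separator. The passage from independent sets to throughput is the standard method of approximate separation [7, 11].

In summary, the earlier inapproximability results for this problem use non-geometric networks. We know of no earlier result that excludes even an approximation scheme for single-channel geometric networks in a fixed dimension.

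## 3. APPROXIMATING THE OPTIMAL THROUGHPUT

### 3.1 Background and Terminology

A network has $N$ nodes at rational points of $\mathbb{R}^2$ or $\mathbb{R}^3$, sharing one channel. Node $i$ has a rational communication range $R_i$ and a rational interference range $R'_i\ge R_i$. Write $d_{ij}$ for the distance between nodes $i$ and $j$.

There is a link from $i$ to $j\ne i$ whenever $d_{ij}\le R_i$, and each link $\ell$ has a positive rational capacity $Cap_\ell$. As in [10], two distinct links $(i,j)$ and $(p,q)$ *conflict* if
$$d_{iq}\le R'_i \quad\text{or}\quad d_{pj}\le R'_p .$$
A set of links is *independent* if no two of its links conflict.

We are also given source-destination pairs. The *optimal throughput* $T$ is the value of the linear program
$$\max \sum_P f_P \quad\text{subject to}\quad \sum_{P\ni \ell} f_P\le Cap_\ell\sum_{I\ni \ell}\lambda_I\ \ \forall \ell,\qquad \sum_I\lambda_I\le 1,\qquad f,\lambda\ge0. \tag{1}$$
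Here $P$ ranges over simple paths from a source to its destination, $I$ ranges over independent sets, and $\lambda_I$ is the fraction of time given to $I$. This describes multipath routing. Under single-path routing, each pair may use only one path.

An algorithm *approximates within a factor $r$* if it returns a number in $[T/r,T]$. We write QP for deterministic time $2^{(\log n)^{O(1)}}$. The Exponential Time Hypothesis (ETH) implies that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

### 3.2 Hardness Result

**Theorem 1.** *Consider networks in $\mathbb{R}^3$ in which $R_i=R'_i=1$ for every node and every link has capacity 1.*

*(a) It is NP-hard to approximate the optimal throughput within any constant factor.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm approximates it within $2^{(\log N)^{1-\delta}}$, for any fixed $\delta\in(0,1)$.*

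*(c) There is a constant $c>0$ such that, unless ETH fails, no polynomial-time algorithm approximates it within $N^{c/\log\log N}$.*

*These statements hold for both multipath and single-path routing, even if all coordinates have $O(\log N)$ bits and all nodes lie within distance $1/N$ of one plane.*

The proof is in Appendix A. We place the senders near one point and the receivers near another point at distance 1. With suitable scaling, whether sender $i$ reaches receiver $j$ is decided by the sign of
$$A_i(y_j)+B_j(x_i)-x_i^2y_j^2,$$
where we may choose the numbers $x_i,y_j$ and the affine functions $A_i,B_j$ freely. These signs can encode any doubly subdivided graph, which gives a small constant gap. The expression also keeps its form under translation and magnification. We can therefore replace each link by a miniature copy of the entire instance, and each such replacement multiplies the gap.

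### 3.3 Approximation in the Plane

**Theorem 2.** *Consider networks in $\mathbb{R}^2$ with arbitrary ranges $R_i\le R'_i$, arbitrary capacities and multipath routing. For every $\varepsilon\in(0,1/2)$, a flow and a schedule with throughput at least $(1-\varepsilon)T$ can be computed in time $N^{O(\varepsilon^{-2}\log^3(N/\varepsilon))}$ times a polynomial in the input length.*

The proof is in Appendix B. It follows that no constant factor greater than 1 is NP-hard for these networks unless $\mathrm{NP}\subseteq\mathrm{QP}$. For multipath routing, the dimension in Theorem 1 is therefore the best possible under that assumption.

### 3.4 Other Generalizations

In Section 3.1, the reach of a transmission depends only on its sender. In the *gain model*, each node instead has a gain $g_i>0$, and $i$ reaches $j$ when $d_{ij}^2\le g_ig_j$. This one relation defines both the links and the conflicts. When all gains equal 1, it is the model with unit ranges.

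**Theorem 3.** *Under multipath routing, statements (a)–(c) of Theorem 1 also hold for each of the following classes.*

1. *Networks in $\mathbb{R}^3$ with $R_i=R'_i=1$, a single source-destination pair, and capacities in $\{1,N\}$.*
2. *Networks in $\mathbb{R}^3$ with unit capacities, $R_i=1$ and $R'_i=1+N^{-C}$, for a suitable constant $C$.*
3. *Networks in $\mathbb{R}^2$ in the gain model, with unit capacities and all gains within $1/N$ of 1.*

The proof is in Appendix C.

### 3.5 Discussion of Limitations

Our hard instances have tightly clustered nodes and little or no guard zone. A restriction of this kind is unavoidable. If all nodes have ranges $1$ and $1+\delta$, then the receivers of an independent set are more than $\delta$ apart. For fixed $\delta>0$, the shifting technique [9] then gives an approximation scheme in any fixed dimension.

All our results concern the basic protocol model of [10], in which only the receiver must be free of interference. We make no claim about its bidirectional variant or about the physical model.

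## 4. CONCLUSION AND FUTURE WORK

The inapproximability found in [10] persists, for every constant factor, among identical single-channel radios in three dimensions with no guard zone. For multipath routing in the planar protocol model, it disappears once quasi-polynomial time is allowed.

Two questions remain. The first is whether a factor $N^{c}$ is hard in three dimensions for some $c>0$. The second is whether the planar scheme can be made to run in polynomial time.

## 5. REFERENCES

[1] Adamaszek, A., Har-Peled, S., and Wiese, A. Approximation schemes for independent set and sparse subsets of polygons. *Journal of the ACM 66* (2019).

[2] Berman, P., and Karpinski, M. On some tighter inapproximability results. In *ICALP* (1999).

[3] Brönnimann, H., and Devillers, O. The union of unit balls has quadratic complexity, even if they all contain the origin. arXiv:cs/9907025 (1999).

[4] Chalermsook, P., Laekhanukit, B., and Nanongkai, D. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. In *SODA* (2013).

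[5] Chan, T. M., and Grant, E. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry 47* (2014).

[6] Garey, M. R., and Johnson, D. S. *Computers and Intractability*. W. H. Freeman, 1979.

[7] Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] Haussler, D., and Welzl, E. ε-nets and simplex range queries. *Discrete & Computational Geometry 2* (1987).

[9] Hochbaum, D. S., and Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM 32* (1985).

[10] Jain, K., Padhye, J., Padmanabhan, V. N., and Qiu, L. Impact of interference on multi-hop wireless network performance. In *ACM MobiCom* (2003).

[11] Jansen, K. Approximate strong separation with application in fractional graph coloring and preemptive scheduling. *Theoretical Computer Science 302* (2003).

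[12] Kumar, V. S. A., Marathe, M. V., Parthasarathy, S., and Srinivasan, A. Algorithmic aspects of capacity in wireless networks. In *ACM SIGMETRICS* (2005).

[13] Miller, G. L. Finding small simple cycle separators for 2-connected planar graphs. *Journal of Computer and System Sciences 32* (1986).

[14] Pilipczuk, M., van Leeuwen, E. J., and Wiese, A. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. arXiv:1807.07626 (2018).

[15] Poljak, S. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae 15* (1974).

[16] Sharma, G., Mazumdar, R. R., and Shroff, N. B. On the complexity of scheduling in wireless networks. In *ACM MobiCom* (2006).

[17] Wan, P.-J. Multiflows in multihop wireless networks. In *ACM MobiHoc* (2009), 85–94.

[18] Zuckerman, D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing 3* (2007).

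## APPENDIX

## A. PROOF OF THEOREM 1

An *oriented graph* is a directed graph with no loops and no pair of opposite arcs. Its independence number $\alpha$ is that of the underlying undirected graph.

The *lexicographic product* $H[H']$ has vertex set $V(H)\times V(H')$. It has an arc $(i,p)\to(j,q)$ if $i\to j$ in $H$, or if $i=j$ and $p\to q$ in $H'$. This product is associative, takes oriented graphs to oriented graphs, and satisfies $\alpha(H[H'])=\alpha(H)\alpha(H')$.

A *template* assigns to each vertex $i$ two rationals $x_i,y_i$ and two affine functions $A_i,B_i$ of one variable with rational coefficients. Its *data* are these numbers and coefficients. Its *matrix* is
$$F(i,j)=A_i(y_j)+B_j(x_i)-x_i^2y_j^2 .$$
The template *represents* an oriented graph if $F(i,i)=0$ for all $i$, $F(i,j)>0$ for every arc $i\to j$, and $F(i,j)<0$ for all other $i\ne j$.

### A.1 Subdivided Graphs

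**Lemma 1.** *Given a graph $G$ with $n$ vertices and $m\ge0$ edges, we can construct in polynomial time an oriented graph $H$ with $n+2m$ vertices and $\alpha(H)=\alpha(G)+m$, together with a template representing $H$. The data are integers of absolute value $(n+m+1)^{O(1)}$. If $m=0$, then $H$ has no arcs.*

*Proof.* Number the vertices of $G$ from 1 to $n$ and its edges from 1 to $m$. The graph $H$ has a vertex $(0,u)$ for each vertex $u$ of $G$. For each edge $e=uv$ with $u<v$, it has two more vertices $(e,u),(e,v)$ and the three arcs
$$(0,u)\to(e,u),\qquad (0,v)\to(e,v),\qquad (e,u)\to(e,v).$$

An independent set of $G$ extends to one of $H$ by adding one vertex per edge. Conversely, suppose an independent set of $H$ uses a set $S$ of original vertices, and $S$ spans $m'$ edges of $G$. Its size is then at most $|S|+m-m'\le\alpha(G)+m$. Thus $\alpha(H)=\alpha(G)+m$.

Put $\Gamma=n^2m+1$, $L=m\Gamma+1$ and $X=2nL$. For $f\ge0$ and $e\ge1$, define
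$$\begin{aligned}
y_{(f,v)}&=f, & B_{(f,v)}(x)&=L(2vx-v^2),\\
x_{(0,u)}&=u, & A_{(0,u)}(y)&=\Gamma y-Lu^2,\\
x_{(e,u)}&=X, & A_{(e,u)}(y)&=X^2(2ey-e^2)-L(2uX-u^2).
\end{aligned}$$

For a row of the first kind,
$$F((0,u),(f,v))=f(\Gamma-u^2f)-L(u-v)^2 .$$
The first term is zero for $f=0$ and lies in $[1,L-1]$ for $1\le f\le m$. So the entry is negative if $v\ne u$, zero on the diagonal, and positive if $v=u$ and $f\ge1$.

For a row of the second kind,
$$F((e,u),(f,v))=L(v-u)(2X-u-v)-X^2(e-f)^2 .$$
The first term has the sign of $v-u$, and its absolute value is less than $2nLX=X^2$. So the entry is negative if $f\ne e$, and it has the sign of $v-u$ if $f=e$. These are exactly the required signs. ∎

### A.2 Products

**Lemma 2.** *Suppose $H_1,\dots,H_t$ are represented by templates with integer data of absolute value at most $W$, where $W\ge2$ is an integer. Then $H_1[H_2[\cdots H_t]]$ is represented by a template whose data have absolute value at most $2W$ and a common denominator $W^{O(t)}$. This template can be computed in time polynomial in $t$, $\log W$ and the number of vertices of the product.*

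*Proof.* Let $\epsilon=W^{-\kappa}$ for a sufficiently large absolute integer constant $\kappa$. We build a template for the product of the last $s$ graphs, for $s=1,\dots,t$, and maintain three properties:

- all data have absolute value at most $2W$;
- the numbers $x,y$ lie in $\epsilon^{s}\mathbb Z$;
- the coefficients of the affine functions lie in $\epsilon^{4s}\mathbb Z$.

The given template for $H_t$ serves for $s=1$.

For the inductive step, let $(x'_p,y'_p,A'_p,B'_p)$ be the current template, with matrix $F'$. Let $(x_i,y_i,A_i,B_i)$ be the integer template of the next outer factor, with matrix $F$. Define
$$\Psi_i(\xi,\eta)=A_i(y_i+\eta)+B_i(x_i+\xi)-(x_i+\xi)^2(y_i+\eta)^2+\xi^2\eta^2 .$$
This integer polynomial has degree at most two in each variable. It has no $\xi^2\eta^2$ term, and its constant term is $F(i,i)=0$. Hence $\Psi_i=P_i+Q_i$, where $P_i$ collects the terms in $\xi,\xi^2,\xi\eta,\xi^2\eta$ and $Q_i$ collects the terms in $\eta,\eta^2,\xi\eta^2$. The polynomial $P_i$ is affine in $\eta$ and vanishes at $\xi=0$. The polynomial $Q_i$ is affine in $\xi$ and vanishes at $\eta=0$.

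Give the vertex $(i,p)$ the data
$$\begin{aligned}
x''_{(i,p)}&=x_i+\epsilon x'_p,\qquad y''_{(i,p)}=y_i+\epsilon y'_p,\\
A''_{(i,p)}(y)&=A_i(y)-P_i(\epsilon x'_p,\;y-y_i)+\epsilon^4A'_p\big((y-y_i)/\epsilon\big),\\
B''_{(i,p)}(x)&=B_i(x)-Q_i(x-x_i,\;\epsilon y'_p)+\epsilon^4B'_p\big((x-x_i)/\epsilon\big).
\end{aligned}$$
Both functions are affine. The new numbers $x'',y''$ lie in $\epsilon^{s+1}\mathbb Z$. The coefficients contributed by $P_i$ and $Q_i$ lie in $\epsilon^{2(s+1)}\mathbb Z$, and those contributed by the last terms lie in $\epsilon^{4(s+1)}\mathbb Z$. So the denominators are as required.

Let $F''$ be the new matrix. Each new datum, and each entry $F''((i,p),(j,q))$, is a fixed polynomial in $\epsilon$ and a bounded number of old data. At $\epsilon=0$ these polynomials equal the corresponding outer datum and $F(i,j)$, respectively. All old data are bounded by $2W$, so the deviations from these values are at most $\epsilon W^{O(1)}$, with an exponent independent of $s$. We choose $\kappa$ to make them at most $1/2$.

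The new data are then bounded by $2W$. For $i\ne j$, the entry $F''((i,p),(j,q))$ has the sign of the nonzero integer $F(i,j)$.

For $i=j$, put $\xi=\epsilon x'_p$ and $\eta=\epsilon y'_q$. Then
$$F''((i,p),(i,q))=(\Psi_i-P_i-Q_i)(\xi,\eta)-\xi^2\eta^2+\epsilon^4\big(A'_p(y'_q)+B'_q(x'_p)\big)=\epsilon^4F'(p,q).$$
Thus the new template represents the product. ∎

### A.3 Placing the Nodes

A *two-cluster network* for an oriented graph $K$ has a sender $s_i$ and a receiver $r_i$ for each vertex $i$. Its communication and interference relations coincide, and we call this relation *reaching*. We require that all senders reach one another, that all receivers reach one another, and that
$$s_i\text{ reaches }r_j\iff i=j\ \text{ or }\ i\to j. \tag{2}$$

**Lemma 3.** *Let $U\ge2$ be an integer. Suppose $K$ is represented by a template whose data have absolute value at most $U$ and a common denominator at most $U$. Then we can compute in polynomial time a two-cluster network for $K$ in $\mathbb{R}^3$ with unit ranges. Its nodes have distinct positions with $O(\log U)$-bit coordinates. Each lies within $1/(2U)$ of $(0,0,0)$ or $(0,0,1)$.*

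*Proof.* Every nonzero entry of $F$ has absolute value at least $\mu=U^{-4}$. Write
$$A_i(y)+\mu/2=a_iy+b_i,\qquad B_j(x)=c_jx+e_j .$$
Then
$$\tilde F(i,j)=a_iy_j+b_i+c_jx_i+e_j-x_i^2y_j^2$$
is at least $\mu/2$ if $i=j$ or $i\to j$, and is at most $-\mu/2$ otherwise.

Let $\epsilon=U^{-\kappa}$ for a sufficiently large absolute integer constant $\kappa$, and set
$$\begin{aligned}
s_i&=(2\epsilon x_i,\ 2\epsilon^3a_i,\ h_i), & h_i&=2\epsilon^2x_i^2+\epsilon^4(2x_i^4+4b_i),\\
r_j&=(2\epsilon^3c_j,\ 2\epsilon y_j,\ 1-h'_j), & h'_j&=2\epsilon^2y_j^2+\epsilon^4(2y_j^4+4e_j).
\end{aligned}$$
These points are within $O(\epsilon U^4)$ of the two cluster centers, which is at most $1/(2U)$ for large $\kappa$. In particular, nodes in the same cluster reach one another.

Dropping subscripts, we have
$$\begin{aligned}
1-|s-r|^2&=2(h+h')-(h+h')^2-4\epsilon^2(x-\epsilon^2c)^2-4\epsilon^2(y-\epsilon^2a)^2\\
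&=\epsilon^4\big(4x^4+4y^4+8b+8e-4(x^2+y^2)^2+8cx+8ay\big)+O(\epsilon^6U^8)\\
&=8\epsilon^4\tilde F(i,j)+O(\epsilon^6U^8).
\end{aligned}$$
For large $\kappa$, the error is at most $2\mu\epsilon^4$ in absolute value. This proves (2), and it also gives
$$\big|\,1-|s_i-r_j|^2\big|\ge2\mu\epsilon^4\quad\text{for all } i,j. \tag{3}$$

Finally, if $s_i=s_j$ or $r_i=r_j$ for some $i\ne j$, then (2) gives both $i\to j$ and $j\to i$. This is impossible in an oriented graph. ∎

### A.4 Bounding the Throughput

The network has many links besides the direct links $(s_i,r_i)$, and multi-hop routes may use them. One more product limits their effect.

**Lemma 4.** *Let $J$ be an oriented graph on $M$ vertices, and let $E$ be the graph on $M$ vertices with no arcs. Take a two-cluster network for $K=J[E]$, with unit capacities and the pairs $(s_i,r_i)$. Under either multipath or single-path routing,*
$$M\alpha(J)\le T\le 2M\alpha(J).$$

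*Proof.* By (2), the direct links $(s_i,r_i)$ and $(s_j,r_j)$ conflict exactly when $i$ and $j$ are adjacent in $K$. Keeping a largest independent set of direct links active gives throughput $\alpha(K)=M\alpha(J)$.

For the upper bound, call a link *forward* if it goes from a sender to a receiver. Every source-destination path uses a forward link, and forward links have capacity 1. Summing their constraints in (1) shows that $T$ is at most the largest size of an independent set $I$ of forward links.

The set $I$ contains at most $M\alpha(J)$ direct links. To count the others, divide the vertices of $K$ into $M$ blocks according to their first coordinate. Suppose $(s_i,r_j)\in I$ with $i\ne j$. Since $E$ has no arcs, the arc $i\to j$ comes from an arc of $J$ between two different blocks. Every sender in the block of $i$ therefore reaches $r_j$, so no other link of $I$ has its sender in that block.

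Hence $I$ has at most $M$ links that are not direct, and $|I|\le M\alpha(J)+M\le 2M\alpha(J)$. ∎

### A.5 The Reduction

We use the following known result [2]. There is a rational constant $\beta>0$ for which the following problem is NP-hard: given an $n$-vertex graph $G$ of maximum degree three and an integer $\tau\le n$, distinguish $\alpha(G)\ge\tau$ from $\alpha(G)\le\tau-\beta n$.

Apply Lemma 1 to $G$. Since $m\le3n/2$, the resulting graph $H$ has $h\le4n$ vertices, and we may assume $h\ge2$. Put $\theta=\tau+m\le 5n/2$ and $\rho=1+2\beta/5$. In the first case $\alpha(H)\ge\theta$. In the second,
$$\alpha(H)\le\theta-\beta n\le\theta(1-2\beta/5)\le\theta/\rho .$$

Let $J$ be the $k$-fold lexicographic power of $H$. It has $M=h^k$ vertices, and $\alpha(J)=\alpha(H)^k$. The graph $K=J[E]$ is the product of $k$ copies of $H$ followed by $k$ copies of the arcless graph on $h$ vertices. Lemma 1 supplies integer templates for all these factors, with $W=h^{O(1)}$.

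Put $N=2h^{2k}$. Lemma 2 gives a template for $K$ to which Lemma 3 applies with $U=N^{C_0}$, for an absolute integer constant $C_0\ge1$. In time $N^{O(1)}$ we obtain a network on $N$ nodes. Its coordinates have $O(\log N)$ bits, and its nodes lie within $1/N$ of any plane through the two cluster centers.

By Lemma 4, the two cases give, respectively,
$$T\ge \tfrac12M\theta^k\qquad\text{and}\qquad T\le2M\theta^k/\rho^k. \tag{4}$$
The factor $\frac12$ is slack that we use in Appendix C. Any approximation within a factor less than $\rho^k/4$ distinguishes the two cases. It remains to choose $k$.

**(a)** Take $k$ to be a sufficiently large constant. The reduction then runs in polynomial time.

**(b)** Take $k=\lceil(\log n)^{1/\delta}\rceil$. Then $N$ is quasi-polynomial in $n$, and $\log N=O(k^{1+\delta})$. Hence $(\log N)^{1-\delta}=O(k^{1-\delta^2})=o(k)$, so the stated factor is less than $\rho^k/4$ for large $n$. An algorithm achieving it would put NP in QP.

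**(c)** Start from a 3-SAT formula on $v$ variables, so that $n\le v^{O(1)}$, and take $k=\lceil\sqrt v\rceil$. Then $\log N=O(k\log v)$ and $\log\log N\ge\log k\ge\frac12\log v$. Therefore $N^{c/\log\log N}\le2^{O(ck)}$, which is less than $\rho^k/4$ if $c$ is a small enough constant and $v$ is large. A polynomial-time algorithm with this factor would solve 3-SAT in time $2^{O(\sqrt v\log v)}$, contradicting ETH. ∎

## B. PROOF OF THEOREM 2

For a link $\ell$, let $r_\ell$ be the position of its receiver, and let $D_\ell$ be the closed interference disk of its sender. Then $r_\ell\in D_\ell$. Distinct links $\ell,\ell'$ conflict exactly when $r_{\ell'}\in D_\ell$ or $r_\ell\in D_{\ell'}$.

We use two known results.

- **Nets [8].** For a finite weighted point set in the plane and $0<\delta<1/2$, there is a subset $Z$ of size $O(\delta^{-1}\log\delta^{-1})$ such that every open disk missing $Z$ contains at most a $\delta$ fraction of the weight.
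- **Cycle separators [13].** Suppose a plane triangulation on $z$ vertices has nonnegative weights on its vertices and faces, and no face has more than $2/3$ of the total weight. Then some simple cycle of length $O(\sqrt z)$ has at most $2/3$ of the total weight strictly on each side.

### B.1 Separating the Links

Fix a triangle that contains all the disks $D_\ell$ in its interior. Let $V$ consist of its three corners and the node positions.

A *fence* is a simple polygon with vertices in $V$, together with an open disk $C_{ab}$ for each edge $ab$. The boundary of $C_{ab}$ must pass through $a$, $b$ and a third point of $V$. There are $N^{O(q)}$ fences with at most $q$ edges.

A link $\ell$ is *clear* of a fence if $D_\ell$ contains no vertex of the polygon and $r_\ell$ lies in none of the disks $C_{ab}$. The receiver of a clear link cannot lie on the polygon, because $r_\ell\in D_\ell$ and each open edge $ab$ lies in $C_{ab}$. We call a clear link *inside* or *outside* according to the position of its receiver.

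**Lemma 5.** *An inside link and an outside link do not conflict.*

*Proof.* Let $\ell,\ell'$ be clear links with $r_{\ell'}\in D_\ell$. For a disk $D$ with center $o$ and radius $R$, write $\pi_D(z)=|z-o|^2-R^2$.

Fix an edge $ab$. The function $\pi_{C_{ab}}-\pi_{D_\ell}$ is affine. It is nonnegative at $r_\ell$ and $r_{\ell'}$, since these points lie in $D_\ell$ and not in $C_{ab}$. It is negative at $a$ and $b$, since these points lie on the boundary of $C_{ab}$ and not in $D_\ell$. So the segment $r_\ell r_{\ell'}$ misses the edge $ab$.

This holds for every edge, so the two receivers are on the same side of the polygon. ∎

**Lemma 6.** *Let $I$ be a nonempty independent set with positive weights $w$, and let $0<\gamma<1/2$. There are a fence with $O(\gamma^{-2})$ edges and a set $S\subseteq I$ of size $O(\gamma^{-2})$ with the following properties. The links of $I\setminus S$ that are not clear weigh at most $\gamma w(I)$. The inside links of $I$ weigh at most $\frac23w(I)$, and so do the outside links.*

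*Proof.* The receivers of $I$ are distinct points. Give each the weight of its link, and take a net $Z$ with parameter $\delta$, to be chosen below. Form a Delaunay triangulation of $Z$ and the three corners, breaking degeneracies arbitrarily. Every face, including the outer one, is a triangle. The open circumdisk of each bounded face misses $Z$, so it contains weight at most $\delta w(I)$.

Assign the weight of each receiver in $Z$ to its vertex. Assign the weight of every other receiver to a bounded face whose closure contains it. A closed triangle without its vertices lies in its open circumdisk, so each face receives at most $\delta w(I)$.

Take a cycle separator. It has $q=O(\sqrt{\delta^{-1}\log\delta^{-1}})=O(\delta^{-2/3})$ edges. For each edge, choose the open circumdisk of an adjacent bounded face. This defines the fence. A receiver strictly on one side of the cycle was assigned to a vertex or face on that side, which gives the two bounds of $\frac23w(I)$.

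Let $S$ consist of the links of $I$ whose receivers are vertices of the cycle. For $\ell\in I\setminus S$, the disk $D_\ell$ contains no corner, and by independence it contains no receiver of $S$. So $\ell$ can fail to be clear only if its receiver lies in one of the $q$ chosen disks. Such links weigh at most $q\delta\, w(I)=O(\delta^{1/3})w(I)$. Taking $\delta$ to be a small constant times $\gamma^3$ completes the proof. ∎

### B.2 Finding a Heavy Independent Set

Suppose the $n\le N^2$ links have nonnegative weights, with maximum $w_{\max}>0$. Replace each weight $w$ by $\lfloor nw/(\varepsilon w_{\max})\rfloor$, and discard links of weight zero. In the original units, any set loses at most $\varepsilon w_{\max}$. This is at most an $\varepsilon$ fraction of the optimum, because a single link is independent.

The total weight is now at most $n^2/\varepsilon$. Choose $t=O(\log(N/\varepsilon))$ with $(3/2)^t>n^2/\varepsilon$. Put $\gamma=\varepsilon/t$, and let $q=O(\gamma^{-2})$ bound the two sizes in Lemma 6.

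We define a procedure $\mathrm{Solve}(Y,j)$ for a set $Y$ of links. If $j=0$, it returns the empty set. Otherwise it tries every fence with at most $q$ edges and every independent set $S\subseteq Y$ with $|S|\le q$. For each choice, it keeps the links of $Y\setminus S$ that are clear and conflict with no link of $S$. It divides them into the inside links $Y_1$ and the outside links $Y_2$, and forms
$$S\cup \mathrm{Solve}(Y_1,j-1)\cup \mathrm{Solve}(Y_2,j-1).$$
It returns the heaviest set formed. By Lemma 5 and induction, the output is an independent subset of $Y$.

We claim that the output weighs at least $(1-\gamma)^jw(I)$ for every independent $I\subseteq Y$ with $w(I)<(3/2)^j$. This is trivial if $I$ is empty, as it must be when $j=0$. Otherwise, consider the fence and the set $S$ given by Lemma 6. Each of $I\cap Y_1$ and $I\cap Y_2$ weighs less than $(3/2)^{j-1}$. Together with $S$, they weigh at least $(1-\gamma)w(I)$. The claim follows by induction.

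Running the procedure on all links with $j=t$ therefore gives at least a fraction $(1-\varepsilon)(1-\gamma)^t\ge1-2\varepsilon$ of the maximum original weight. The number of calls is $N^{O(qt)}=N^{O(\varepsilon^{-2}\log^3(N/\varepsilon))}$. Halving $\varepsilon$ gives a $(1-\varepsilon)$-approximation.

### B.3 From Independent Sets to Throughput

Assume that some pair is connected, since otherwise $T=0$. By linear programming duality, $T$ is the least $z$ for which the following system is feasible:
$$y\ge0,\qquad \sum_{\ell\in P}y_\ell\ge1\ \ \forall P,\qquad \sum_{\ell\in I}Cap_\ell\, y_\ell\le z\ \ \forall I. \tag{5}$$

For a fixed $z>0$, run the ellipsoid method [7] on (5). Test nonnegativity directly, and test the path constraints by shortest paths. For the last family, test only the set returned by Section B.2 for the weights $Cap_\ell\, y_\ell$. After polynomially many tests, one of two outcomes occurs.

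1. Some $y$ passes all the tests. Then $y$ satisfies (5) with $z/(1-\varepsilon)$ in place of $z$, so $T\le z/(1-\varepsilon)$.
2. The constraints found form an infeasible system. By duality, program (1) restricted to the corresponding paths and sets has value greater than $z$. Solving this polynomial-size program gives a flow and a schedule of that value.

Try $z_j=(1-\varepsilon)^j\sum_\ell Cap_\ell$ for $j=0,1,\dots$. Since $T\le z_0$, the first trial has outcome 1. Activating the links of one path in turn shows that $T\ge\min_\ell Cap_\ell/N$. So outcome 2 occurs after a number of trials polynomial in $1/\varepsilon$ and the input length.

At its first occurrence, we obtain throughput greater than $z_j=(1-\varepsilon)z_{j-1}\ge(1-\varepsilon)^2T$. Halving $\varepsilon$ once more proves the theorem. ∎

## C. PROOF OF THEOREM 3

For each class it suffices to construct a network satisfying (4), since the rest of Section A.5 then applies unchanged.

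**Class 1.** Use the network of Section A.5. Give capacity $N$ to links within a cluster and capacity 1 to links between the clusters. Choose any sender as the source and any receiver as the destination. The upper bound in Lemma 4 uses only the capacities of forward links, so it still holds.

For the lower bound, take an independent set of $a=M\alpha(J)\le N/2$ direct links. The source gives one unit of data to each of their senders in turn, in total time at most $a/N$. The direct links then run together for one unit of time. Finally, their receivers pass the data to the destination in turn, in total time at most $a/N$. Thus $a$ units are delivered in time at most 2, and $T\ge M\alpha(J)/2$.

**Class 2.** By (3), any two nodes more than distance 1 apart are at least $\sqrt{1+2\mu\epsilon^4}$ apart. Here $\mu$ and $\epsilon$ are fixed negative powers of $N$. So for a large enough constant $C$, raising the interference range to $1+N^{-C}$ changes no conflict.

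**Class 3.** We replace the placement in Lemma 3, keeping its notation. Identify the plane with $\mathbb C$, and write $\mathbf i$ for the imaginary unit. Put
$$\sigma_i=\epsilon x_i-\tfrac12\mathbf i\,\epsilon^3a_i,\qquad \omega_j=\tfrac12\epsilon^3c_j+\mathbf i\,\epsilon y_j .$$
The positions and gains are
$$s_i=\frac{\sigma_i}{1+\sigma_i},\qquad r_j=\frac1{1+\omega_j},\qquad g(s_i)=\frac{1+\epsilon^4b_i}{|1+\sigma_i|^2},\qquad g(r_j)=\frac{1+\epsilon^4e_j}{|1+\omega_j|^2}.$$
All coordinates and gains are rationals with $O(\log U)$ bits. For large $\kappa$, the senders are within $1/(2U)$ of 0, and the receivers and all gains are within $1/(2U)$ of 1. So nodes in the same cluster reach one another.

Dropping subscripts, we have
$$r-s=\frac{1-\sigma\omega}{(1+\sigma)(1+\omega)},\qquad \sigma\omega=\tfrac12\epsilon^4(cx+ay)+\mathbf i\big(\epsilon^2xy-\tfrac14\epsilon^6ac\big).$$
Therefore
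$$\begin{aligned}
|1+\sigma|^2|1+\omega|^2\big(g(s)g(r)-|r-s|^2\big)&=(1+\epsilon^4b)(1+\epsilon^4e)-|1-\sigma\omega|^2\\
&=\epsilon^4\tilde F(i,j)+O(\epsilon^8U^4).
\end{aligned}$$
For large $\kappa$ this has the sign of $\tilde F(i,j)$, so (2) holds. We have a two-cluster network for $K$ in the gain model, and Lemma 4 gives (4). ∎
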